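\documentclass[reqno]{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eoproof}{\hspace*{\fill}$\square$}

\begin{document}

\title{A Direct Correctness Proof for the Linear Programs for Discrete Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Wasserstein barycenter of finitely supported measures can be found by linear programming. Borgwardt and Patterson showed that their reduced, general, and hybrid programs are exact, and that each optimal vertex yields a sparse barycenter. The known proof glues transport plans into a multi-marginal plan, shows that optimal transport does not split mass, and carries optimal vertices from one program to another.

We give a proof that needs none of these steps. First, we write the programs in a common form. Second, a count of rows and columns shows that every vertex is sparse, whether it is optimal or not. Third, an optimal dual solution bounds the cost of every probability measure from below. The only results we quote are strong duality and basic facts on vertices of finite linear programs. The structural properties behind the earlier proof follow as a corollary.
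\end{abstract}

\section{Introduction}\label{sec:intro}

Wasserstein barycenters are a standard way to average probability distributions. They appear in economic matching \cite{ce}, in facility location \cite{abm}, and throughout imaging and machine learning \cite{pc}. For finitely supported data, exact methods rest on a small family of linear programs \cite{ab,abm,bp,wrk}. The purpose of this paper is a short, self-contained explanation of why these programs work.

\subsection{Discrete Barycenters and Weighted Means}

Let $P_1,\dots,P_n$ be probability measures on $\R^d$, where $P_i$ has distinct support points $\x_{ij}$ of mass $d_{ij}>0$, $j=1,\dots,|P_i|$. Let $\lambda_1,\dots,\lambda_n>0$ be weights that sum to $1$. For a probability measure $P$ with finite second moment, set
\[
\varphi(P)=\sum_{i=1}^n\lambda_i W_2(P,P_i)^2,
\qquad
W_2(P,P_i)^2=\inf_{\gamma}\int\|\x-\x'\|^2\,d\gamma(\x,\x'),
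\]
where $\gamma$ ranges over the \emph{transport plans}, i.e., the measures on $\R^d\times\R^d$ with marginals $P$ and $P_i$. The \textbf{Discrete Barycenter Problem} asks for a minimizer of $\varphi$, called a \emph{barycenter}. The competing measures $P$ need not be discrete. We write $N=\sum_{i}|P_i|$ and call a measure \emph{sparse} if it has at most $N-n+1$ support points.

A \emph{combination} $h=(h_1,\dots,h_n)$ selects one support point $\x_{ih_i}$ from each measure. Its \emph{weighted mean} and its \emph{cost} are
\[
\m_h=\sum_{i=1}^n\lambda_i\x_{ih_i},
\qquad
c_h=\sum_{i=1}^n\lambda_i\|\m_h-\x_{ih_i}\|^2 .
\]
We denote the set of combinations by $S^*$ and the set of weighted means by $S$. Since $\sum_i\lambda_i(\m_h-\x_{ih_i})=0$, expanding the squares gives
\begin{equation}\label{eq:mean}
\sum_{i=1}^n\lambda_i\|\x-\x_{ih_i}\|^2=c_h+\|\x-\m_h\|^2
\qquad\text{for all }\x\in\R^d .
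\end{equation}

\subsection{The Linear Programs}

Borgwardt and Patterson \cite{bp} partition $S^*$ arbitrarily into two sets $(S^*)^w$ and $(S^*)^y$. Each $h\in(S^*)^w$ has its own variable $w_h$, while combinations in $(S^*)^y$ with the same weighted mean share variables. Let $\x_1,\dots,\x_r$ be the distinct weighted means of the combinations in $(S^*)^y$, and let
\[
J_{ik}=\{\,h_i : h\in(S^*)^y,\ \m_h=\x_k\,\}.
\]
With $z_k$ for the mass at $\x_k$ and $y_{ijk}$ for the part of it that is sent to $\x_{ij}$, their program reads
\begin{equation*}\tag{hybrid}
\begin{aligned}
\min\quad & \sum_{h\in(S^*)^w}c_hw_h+\sum_{i,k}\sum_{j\in J_{ik}}\lambda_i\|\x_k-\x_{ij}\|^2y_{ijk}\\
\text{s.t.}\quad & \sum_{j\in J_{ik}}y_{ijk}=z_k &&\forall\, i,k,\\
& \sum_{h\in(S^*)^w:\,h_i=j}w_h+\sum_{k:\,j\in J_{ik}}y_{ijk}=d_{ij} &&\forall\, i,j,\\
& w,y\ge0 .
\end{aligned}
\end{equation*}
A feasible solution \emph{represents} the measure $\sum_hw_h\delta_{\m_h}+\sum_kz_k\delta_{\x_k}$. The choice $(S^*)^w=\emptyset$ gives LP (reduced), and $(S^*)^y=\emptyset$ gives LP (general). The older LP (original) of \cite{abm} is LP (reduced) with every $J_{ik}$ enlarged to $\{1,\dots,|P_i|\}$.

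The main result of \cite{bp} is the correctness of the three improved programs (Theorems 1, 2, and 4 there). We state it together with its counterpart for LP (original) (Proposition 1 there).

\begin{theorem}\label{thm:main}
Consider LP (original), LP (reduced), LP (general), or LP (hybrid) for any partition of $S^*$. The program has an optimal vertex, and its optimal value is $\min_P\varphi(P)$. Every optimal solution represents a barycenter, and every optimal vertex represents a sparse one.
\end{theorem}

\subsection{Earlier Proofs and Related Ideas}\label{sec:earlier}

The shortest earlier route to Theorem \ref{thm:main} that we know has four steps.
\begin{enumerate}
\item LP (general), a multi-marginal transport problem, has value $\min\varphi$. This link goes back to \cite{ac,ce}. The usual proof disintegrates $n$ transport plans over their common marginal and glues them together; see \cite[Proposition 1]{abm} or \cite{p}. It also shows that barycenters are supported in $S$.
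\item The constraints of LP (general) have rank at most $N-n+1$, so its vertices are sparse \cite{ab,p,pc}.
\item By an exchange argument, an optimal solution of LP (original) sends the mass at $\x_k$ to a single combination, whose weighted mean is $\x_k$ \cite[Lemma 1]{abm}. This is the \emph{non-mass-splitting} property.
\item Solutions are translated between $y,z$-variables and $w$-variables \cite[Section 3.3]{abm}, and the optimal vertices of the programs are matched. The statement for LP (hybrid) is then deduced from those for LPs (reduced) and (general) \cite[Section 2]{bp}.
\end{enumerate}

Our proof also has predecessors. The common form of the programs reverses the elimination of variables by which LP (general) is derived in \cite{bp}. Our count adapts the rank argument of step 2. Borgwardt \cite{b} notes that optimal vertices remain sparse when $S$ is replaced by another fixed support. Our lower bound is an instance of weak duality for barycenters, due to Agueh and Carlier \cite{ac}, and versions of the functions $g_i$ in it appear in \cite{ab,abm}. The closest work is that of W\"arns\"ater, Ringh, and Karlsson \cite[Section 3.1]{wrk}. They use (\ref{eq:mean}) to extend dual feasibility from $S$ to all of $\R^d$, which is the computation in (\ref{eq:g}) below. They take the exactness of the restriction to $S$ as known, whereas we use the computation to prove it.

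\subsection{Contributions and Outline}

In \textbf{Section \ref{sec:proof}}, we prove Theorem \ref{thm:main} for each program directly, without comparing it to any of the others. The main simplification is that the rank argument already works in the presence of $y,z$-variables: a point $\x_k$ of positive mass brings $n$ constraints of its own, but at least $n+1$ positive variables. So sparsity has nothing to do with optimality or with the non-mass-splitting property. We have not seen this count in the literature. Exactness is then read off from the dual of the same program, with no gluing and no prior knowledge that barycenters or optimal transport plans exist. For LP (general) alone, steps 1 and 2 are about as short as our proof. The saving is in the full theorem, where steps 3 and 4 disappear.

\textbf{Section \ref{sec:cons}} is not needed for the proof. It recovers the structural facts used in the earlier route, and the result of \cite{bp} for data on a grid. Section \ref{sec:conc} contains some final remarks.

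\section{A Direct Proof}\label{sec:proof}

We use two textbook facts \cite[Chapters 7 and 8]{s} about a program $\min\{c^T\xi: A\xi=b,\ \xi\ge0\}$.
\begin{description}
\item[Vertices.] At a vertex, the columns of $A$ that belong to positive variables are linearly independent.
\item[Duality.] If the program is feasible and $c\ge0$, then it has an optimal vertex, and its optimal value equals $b^T\pi$ for some $\pi$ with $A^T\pi\le c$.
\end{description}

\subsection{LP (sites): A Common Form}

A \emph{site} $k$ consists of a location $\x_k\in\R^d$ and, for each $i$, a set $J_{ik}\subseteq\{1,\dots,|P_i|\}$ of allowed destinations. Different sites may have the same location. Any finite family of sites defines a program
\begin{equation*}\tag{sites}
\begin{aligned}
\min\quad & \sum_{i,k}\sum_{j\in J_{ik}}\lambda_i\|\x_k-\x_{ij}\|^2y_{ijk}\\
\text{s.t.}\quad & \sum_{j\in J_{ik}}y_{ijk}-z_k=0 &&\forall\, i,k &&\text{(capacity)},\\
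& \sum_{k:\,j\in J_{ik}}y_{ijk}=d_{ij} &&\forall\, i,j &&\text{(demand)},\\
& y,z\ge0 .
\end{aligned}
\end{equation*}
Site $k$ \emph{serves} the combination $h$ if $\x_k=\m_h$ and $h_i\in J_{ik}$ for all $i$.

All programs in Theorem \ref{thm:main} have this form, with every combination served. For the $y,z$-variables this holds by definition. A variable $w_h$ is a site $k$ at $\m_h$ with $J_{ik}=\{h_i\}$: the capacity constraints make all $y_{ih_ik}$ copies of $z_k=w_h$, and their costs add up to $c_h$. Copying a variable is a linear bijection between the feasible regions, so it preserves vertices.

For each fixed $i$, adding up the constraints gives
\begin{equation}\label{eq:total}
\sum_kz_k=\sum_k\sum_{j\in J_{ik}}y_{ijk}=\sum_jd_{ij}=1 .
\end{equation}
Thus a feasible $(y,z)$ represents a probability measure $P_z=\sum_kz_k\delta_{\x_k}$, and $\sum_{j,k}y_{ijk}\delta_{(\x_k,\x_{ij})}$ is a transport plan from $P_z$ to $P_i$. It follows that
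\begin{equation}\label{eq:upper}
\varphi(P_z)\le\text{objective value of }(y,z).
\end{equation}

\subsection{Sparsity of All Vertices}

We begin with the count. It involves neither the objective function nor the locations of the sites.

\begin{lemma}\label{lem:sparse}
At any vertex of LP (sites), at most $N-n+1$ of the $z_k$ are positive.
\end{lemma}

\begin{proof}
The constraints for $i=1$ force $\sum_kz_k=1$. For each $i\ge2$, the capacity constraints then force $\sum_{j,k}y_{ijk}=1$, so one demand constraint of $P_i$ follows from the others. We drop these $n-1$ constraints. The feasible region is unchanged, and $N-n+1$ demand constraints remain.

Consider a vertex at which exactly $q$ sites have $z_k>0$. Each of them has at least $n+1$ positive variables, namely $z_k$ and one $y_{ijk}$ for each $i$. The columns of these variables are linearly independent. They are zero outside of the $nq$ capacity rows of these sites and the $N-n+1$ demand rows. Hence
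\[
(n+1)\,q\le nq+N-n+1,
\]
which is the claim. \eoproof
\end{proof}

\subsection{A Lower Bound for All Measures}

Next, we show that no probability measure does better than the program.

\begin{lemma}\label{lem:lower}
Suppose that every combination is served. Then LP (sites) has an optimal vertex, and its optimal value $v$ satisfies $v\le\varphi(P)$ for every probability measure $P$ with finite second moment.
\end{lemma}

\begin{proof}
For each combination $h$, pick a site $k$ that serves it, and add $\prod_{l}d_{lh_l}$ to $z_k$ and to each $y_{ih_ik}$. Starting from zero, this produces a feasible solution. So there is an optimal vertex, and duality provides multipliers $t_{ik}$ and $u_{ij}$ for the capacity and demand constraints with
\[
t_{ik}+u_{ij}\le\lambda_i\|\x_k-\x_{ij}\|^2\quad(j\in J_{ik}),
\qquad \sum_it_{ik}\ge0,
\qquad \sum_{i,j}d_{ij}u_{ij}=v .
\]
Summing the first inequality over $i$, with $j=h_i$ and $k$ serving $h$, shows that $\sum_iu_{ih_i}\le c_h$ for every $h\in S^*$.

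Now define
\[
g_i(\x)=\min_{1\le j\le|P_i|}\big(\lambda_i\|\x-\x_{ij}\|^2-u_{ij}\big),
\qquad g=g_1+\dots+g_n .
\]
Given $\x\in\R^d$, let $h_i$ attain the minimum in $g_i(\x)$ for each $i$. By (\ref{eq:mean}),
\begin{equation}\label{eq:g}
g(\x)=\|\x-\m_h\|^2+c_h-\sum_iu_{ih_i}\ \ge\ \|\x-\m_h\|^2\ \ge\ 0 .
\end{equation}
Each $g_i$ is continuous and grows quadratically, so it is $P$-integrable. We integrate the inequality $\lambda_i\|\x-\x_{ij}\|^2\ge g_i(\x)+u_{ij}$ against a transport plan from $P$ to $P_i$ and take the infimum over all plans. This gives
\begin{equation}\label{eq:weak}
\lambda_iW_2(P,P_i)^2\ \ge\ \int g_i\,dP+\sum_jd_{ij}u_{ij}.
\end{equation}
Summing over $i$, we obtain $\varphi(P)\ge\int g\,dP+v\ge v$. \eoproof
\end{proof}

The theorem follows at once.

\begin{proof}[of Theorem \ref{thm:main}]
Write the program as LP (sites). It has an optimal vertex by Lemma \ref{lem:lower}. For any optimal solution $(y,z)$, inequality (\ref{eq:upper}) and Lemma \ref{lem:lower} give $\varphi(P_z)\le v\le\varphi(P)$ for all $P$. So $P_z$ is a barycenter and $v=\min\varphi$. If $(y,z)$ is a vertex, then $P_z$ is sparse by Lemma \ref{lem:sparse}. \eoproof
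\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{Non-Mass-Splitting and the Optimal Face}

The properties from \cite{abm,bp} that served as tools in Section \ref{sec:earlier} are the case of equality in Lemma \ref{lem:lower}.

\begin{corollary}\label{cor:structure}
Every barycenter is supported in $S$, and its optimal transport plan to each $P_i$ is unique and does not split mass. In each of the four programs, every barycenter is represented by an optimal solution. In LPs (original), (reduced), and (general), this solution is unique, so the optimal vertices of each of these three programs correspond bijectively to the extreme points of the set of barycenters.
\end{corollary}

\begin{proof}
Fix one of the programs, take $g_i$ and $g$ as above, and let $Z=\{\x:g(\x)=0\}$. For $\x\in Z$, every combination $h$ of minimizing indices satisfies $\m_h=\x$ by (\ref{eq:g}). In particular, $Z\subseteq S$. Changing a single entry of a combination changes its weighted mean, so the minimizing indices are unique. We denote their combination by $h(\x)$.

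Let $\bar P$ be a barycenter. Since $\varphi(\bar P)=v$, we have $\int g\,d\bar P=0$ and equality in (\ref{eq:weak}) for all $i$. Thus $\bar P$ is supported in the finite set $Z$, and optimal plans to the $P_i$ exist. Wherever such a plan has mass, $\lambda_i\|\x-\x_{ij}\|^2=g_i(\x)+u_{ij}$ must hold, i.e., $j=h_i(\x)$. This proves the first statement.

For each $\x\in\supp(\bar P)$, put the mass of $\x$ on a site that serves $h(\x)$ and send it to the points of $h(\x)$. The result is a feasible solution of value $v$ that represents $\bar P$. Conversely, in any optimal solution that represents $\bar P$, (\ref{eq:upper}) is tight, so $y$ describes optimal plans. A site with $z_k>0$ therefore serves $h(\x_k)$ and sends all of its mass there. In the three programs named, each combination is served by exactly one site, so the solution is determined by $\bar P$. The linear map $(y,z)\mapsto P_z$ is then a bijection from the optimal face to the set of barycenters, and it preserves extreme points. \eoproof
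\end{proof}

\subsection{Data on a Grid}

Our proof allows superfluous sites and destinations, so it also covers the grid model of \cite{bp}. Let all $P_i$ be supported in $\{1,\dots,K\}^d$ and let $\lambda_i=\frac1n$. Then $S$ is contained in $G_{\text{full}}=\{1,1+\frac1n,\dots,K\}^d$. We place a site at each point of $G_{\text{full}}$ and allow all destinations. This recovers Theorem 6 of \cite{bp}. The running-time argument is theirs, and we do not claim to simplify it.

\begin{corollary}
For fixed $d$, rational masses, and grid data as above, LP (original) on $G_{\text{full}}$ computes a barycenter in time strongly polynomial in $n$ and $K$.
\end{corollary}

\begin{proof}
Every combination is served, so optimal solutions represent barycenters by (\ref{eq:upper}) and Lemma \ref{lem:lower}. There are $O(n^{d+1}K^{2d})$ variables and constraints. All matrix entries lie in $\{0,\pm1\}$, and each cost coefficient takes $O(d)$ arithmetic operations to compute. By a theorem of Tardos \cite{t}, a rational linear program can be solved with a number of arithmetic operations that is polynomial in the encoding length of its constraint matrix alone, performed on numbers of size polynomial in the input. \eoproof
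\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The two halves of Theorem \ref{thm:main} have separate causes. Sparsity comes from the shape of the constraint matrix, and holds at every vertex for every choice of sites and costs. Exactness holds as soon as every combination is served. To justify a new formulation of this type, or a preprocessing rule that removes sites or destinations, it suffices to check this one condition.

Our argument says nothing about how to find the few sites that an optimal vertex uses. In fixed dimension, this is possible in time polynomial in the bit length of the input \cite{ab,wrk}. We do not know whether the strongly polynomial bound for grids extends to arbitrary supports in fixed dimension.

\end{document}
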